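\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\mypar}[1]{{\bf #1.}}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{alg}{Algorithm}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ma}{m_{\rm a}}
\newcommand{\me}{m_{\rm e}}
\newcommand{\mun}{m_{\rm u}}
\newcommand{\Me}{M_{\rm e}}
\newcommand{\Mun}{M_{\rm u}}
\DeclareMathOperator{\soft}{soft}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Signal Recovery on Graphs: A Sharp Smoothness\\ Threshold for the Gain of Active Sampling}
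\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when feedback substantially reduces the number of node samples needed to recover a graph signal in a Sobolev class $\|L^\alpha x\|_p\le1$. Here $L$ is the Laplacian of an undirected graph with $N$ nodes and nonnegative weights, $\alpha>0$ and $1\le p<\infty$. The noise is Gaussian with known variance, and recovery is in the Euclidean norm with fixed confidence. We prove that active sampling beats experimentally designed sampling by a power of $N$ on some graphs if and only if $p<2$ and $\alpha p>1$. In that range we construct connected unweighted graphs on which designed sampling needs nearly the square of the number of active samples. Outside that range, designed sampling matches active sampling on every graph, up to powers of $\log N$ in accuracy and sample size. For $p<2$ and $\alpha p\le1$ we also find the sample complexity of uniform, designed and active sampling on every graph, up to factors of the same kind, as explicit functions of the leverage scores of the graph Fourier basis.
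\end{abstract}

%----------------------------------------
\section{Introduction}
%----------------------------------------

Sensor readings, user attributes and class labels are often modeled as smooth signals on a known graph~\cite{Shuman}. When measurements are expensive, one must decide which nodes to measure. The nodes can be drawn uniformly, chosen in advance from the structure of the graph, or chosen one at a time in response to earlier measurements.

Chen, Varma, Singh and Kova\v{c}evi\'c~\cite{Chen} asked how these three strategies compare in the minimax sense. For approximately bandlimited signals they gave the same lower bound for active and designed sampling, and derived rates on two special types of graphs. They drew two conclusions: feedback brings no fundamental gain, and design helps when the graph Fourier basis is concentrated on few nodes. The first agrees with what is known for H\"older functions on a cube~\cite{CWN}. Equal lower bounds, however, do not compare two strategies on a graph where the bounds are not tight. The analysis is also confined to smoothness measured in $\ell_2$. Measuring it in $\ell_p$ with $p<2$, as graph total variation~\cite{SM} and graph trend filtering~\cite{GTF} do, allows a signal to be rough in a few unknown places, and this is where feedback seems most promising.

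Related work leaves this question open. Leverage score sampling is well understood for a fixed band of frequencies~\cite{Puy,CM}. Minimax rates are known for denoising, where every node is observed, on grids and on graphs with prescribed spectral growth~\cite{SWT,KvZ}. Active learning on graphs has been studied for binary labels~\cite{CGVZ,S2}, which form a nonconvex class. For convex symmetric classes, Heinrich~\cite{Heinrich} showed that adaptive randomized point sampling can gain a polynomial factor, using mixed-norm spaces. Related results for general linear measurements are in~\cite{KNW,KNU}; see~\cite{KU} for a survey. These results do not say whether such a gain can occur for a smoothness class defined by a graph Laplacian.

In this paper, we treat the whole scale of classes $\|L^\alpha x\|_p\le1$ on undirected graphs with nonnegative weights, under Gaussian noise of known variance. The largest gain of active over designed sampling, over graphs with $N$ nodes, is
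\[
\begin{array}{ll}
\text{at most a constant factor in accuracy,} & \text{if } 2\le p<\infty;\\
\text{at most powers of $\log N$ in accuracy and sample size,} & \text{if } p<2 \text{ and } \alpha p\le1;\\
\text{at least a power of $N$ in both at once,} & \text{if } p<2 \text{ and } \alpha p>1.
\end{array}
\]
Thus \emph{more} smoothness can make feedback more useful. The dependence on $p$ is not monotone either: for $\|Lx\|_p\le1$, a polynomial gain is impossible at $p=1$ and at $p=2$, yet it occurs for every $p$ in between.

\mypar{Contributions} Our main result is this threshold (Theorem~\ref{thm:main}). It rests on
\begin{itemize}
\item a lower bound that turns large leverage scores into many smooth signals with disjoint supports;
\item a recovery strategy without feedback that meets this bound when $p<2$ and $\alpha p\le1$, which gives the sample complexity of all three strategies on every graph up to logarithmic factors;
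\item graphs with a nearly quadratic gap between active and designed sampling, whenever $p<2$ and $\alpha p>1$; and
\item a short argument from classical ingredients for $p\ge2$.
\end{itemize}
We also show that the polynomial gain disappears when the signal may deviate from the class by about the target accuracy.

\mypar{Outline of the paper} Section~\ref{sec:gsp} fixes notation and Section~\ref{sec:problem} states the problem. Sections~\ref{sec:lower} and~\ref{sec:upper} give the lower bounds and the recovery strategy. Section~\ref{sec:optimal} establishes the threshold, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

%----------------------------------------
\section{Signal Processing on Graphs}
\label{sec:gsp}
%----------------------------------------

A graph has $N\ge2$ nodes and weights $w_{ij}=w_{ji}\ge0$. Its Laplacian is given by $(Lx)_i=\sum_jw_{ij}(x_i-x_j)$. If a graph shift $A$ is symmetric and stochastic, then $I-A$ is such a Laplacian. Let $\Pi_\lambda$ be the orthogonal projection onto the eigenvectors of $L$ with eigenvalue at most $\lambda$. The \emph{leverage score} of node $i$ at bandwidth $\lambda$ is
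\[
\ell_\lambda(i)=\|\Pi_\lambda e_i\|^2\ \ge\ 1/N ,
\]
where $e_i$ is a coordinate vector and $\|\cdot\|$ is the Euclidean norm. The inequality holds because $L$ annihilates constants. We write $\ell_\lambda^{(1)}\ge\dots\ge\ell_\lambda^{(N)}$ for the sorted scores, and call the position of a node in this list its \emph{rank}.

Throughout,
\[
D=\lceil\log_2N\rceil+1 ,
\]
so that $2^D>N$ and $\sum_{n\le N}1/n\le D$. Unless stated otherwise, the positive constants $c,C$ and those implied by $\lesssim,\gtrsim,\asymp$ depend only on $\alpha$ and $p$.

The heat kernel $P_s=e^{-sL}$ and the resolvent $(I+sL)^{-1}$ are symmetric and stochastic, so they contract every $\ell_p$ norm. For $0<\beta<1$, diagonalizing $L$ gives
\begin{equation}\label{eq:frac}
L^\beta v=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty s^{-\beta-1}(v-P_sv)\,ds .
\end{equation}
For $0<\beta\le1$ we have
\begin{equation}\label{eq:smooth}
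\|(I-P_s)v\|_p\le C_\beta s^\beta\|L^\beta v\|_p,\qquad
\|L^\beta(I+sL)^{-1}v\|_p\le C_\beta s^{-\beta}\|v\|_p .
\end{equation}
The first bound follows from $I-P_s=\Gamma(\beta)^{-1}\int_0^\infty\big(u^{\beta-1}-(u-s)^{\beta-1}1_{u>s}\big)P_uL^\beta\,du$. The second follows from \eqref{eq:frac} and $\|L(I+sL)^{-1}v\|_p\le2\|v\|_p/s$.

%----------------------------------------
\section{Problem Formulation}
\label{sec:problem}
%----------------------------------------

\subsection{Graph Signal Model}

\begin{defn}
For $\alpha>0$ and $1\le p<\infty$, the \emph{Sobolev class} and the \emph{approximate Sobolev class} are
\[
\Sc=\{x\in\R^N:\|L^\alpha x\|_p\le1\},\qquad
\Sc_\eps=\{x+v:\ x\in\Sc,\ \|v\|\le\eps\}.
\]
\end{defn}

Other radii follow by rescaling the signal and the noise. For $\alpha=1$ and $L=I-A$, the case $p=1$ is the total variation $\|x-Ax\|_1$ of~\cite{SM}, and the case $p=2$ is the global smoothness of~\cite{Chen} with a fixed radius. The case $\alpha=1/2$, $p=2$ is the Laplacian quadratic form. Integer $\alpha$ with $p=1$ gives trend filtering of odd order $2\alpha-1$~\cite{GTF}.

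\subsection{Sampling \& Recovery Strategies}

The $t$th sample is $y_t=x_{i_t}+\sigma g_t$, where $\sigma>0$ and the $g_t$ are independent standard Gaussian variables. A node may be sampled repeatedly. The graph, the class, $\sigma$ and the target accuracy are known. As in~\cite{Chen}, we consider
\begin{itemize}
\item \emph{uniform sampling}: the $i_t$ are independent and uniform;
\item \emph{experimentally designed sampling}: the $i_t$ are chosen, possibly at random, before any value is seen; and
\item \emph{active sampling}: $i_t$ may also depend on the earlier samples.
\end{itemize}

\begin{defn}
The \emph{sample complexities} $\mun(\F,\eps)\ge\me(\F,\eps)\ge\ma(\F,\eps)$ of a class $\F$ are the least $m$ for which a uniform, designed or active strategy with at most $m$ samples returns an estimate $x^*$ with $\Pp(\|x^*-x\|>\eps)\le10^{-3}$ for every $x\in\F$.
\end{defn}

For $p<2$ our bounds use two explicit quantities.

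\begin{defn}\label{def:M}
Let $1\le p<2$ and $\eps>0$. Put $\eta(\lambda)=(\eps\lambda^\alpha)^{2p/(2-p)}$. A pair $(\lambda,n)$ with $\lambda>0$ and $1\le n\le N$ is \emph{$\eps$-admissible} if $\ell_\lambda^{(n)}\ge\eta(\lambda)$. With suprema over the $\eps$-admissible pairs, define
\begin{align*}
\Me(\eps)&=\sup\ \, n\,\ell_\lambda^{(n)}\Big(1+\frac{\sigma^2}{\eps^2}\min\Big\{n,\frac1{\eta(\lambda)}\Big\}\Big),\\
\Mun(\eps)&=\sup\ N\,\ell_\lambda^{(n)}\Big(1+\frac{\sigma^2}{\eps^2}\min\Big\{n,\frac1{\eta(\lambda)}\Big\}\Big).
\end{align*}
\end{defn}

The formulas differ only in the leading factor: a design pays for the $n$ nodes of high leverage, and uniform sampling pays for all $N$. Both quantities are nonincreasing in $\eps$. Taking $n=N$ and $\lambda$ small shows that both are at least $1+N\sigma^2/\eps^2$.

%----------------------------------------
\section{Fundamental Limits of Sampling Strategies}
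\label{sec:lower}
%----------------------------------------

\begin{thm}\label{thm:lower}
Let $1\le p<2$. The following hold for every graph and all $\sigma,\eps>0$.

(1) If $\alpha p\le1$ and $\eps_0=cD^{-1-4\alpha}\eps$, then
\[
\ma(\Sc,\eps_0)\gtrsim D^{-2}\Me(\eps),\qquad \mun(\Sc,\eps_0)\gtrsim D^{-1}\Mun(\eps).
\]

(2) For any $\alpha>0$ and $\kappa\ge1$, if $\eps_0=c\kappa^{-1-2\alpha}D^{-4\alpha}\eps$, then
\[
\ma(\Sc_{\eps_0},\kappa\eps_0)\gtrsim D^{-2}\Me(\eps),\qquad \mun(\Sc_{\eps_0},\kappa\eps_0)\gtrsim D^{-1}\Mun(\eps).
\]
\end{thm}

When the noise is small, an active strategy can follow an arbitrarily faint tail of a signal. We therefore need test signals that vanish exactly outside small sets. The next lemma supplies them on any graph.

\begin{lem}\label{lem:bumps}
Let $\lambda>0$, $1\le n\le N$ and $\ell=\ell_\lambda^{(n)}$. There are $k,V\ge1$ and signals $f_1,\dots,f_k\in[0,1]^N$, with disjoint supports of size at most $V$, such that
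\[
V\lesssim1/\ell,\qquad k\sqrt V\gtrsim n\sqrt\ell/D,\qquad \|f_q\|^2\gtrsim V,\qquad \|Lf_q\|_1\le2D^4\lambda V .
\]
\end{lem}

The proof uses the spectral embedding and isotropy arguments behind higher-order Cheeger inequalities~\cite{LOT,LRTV}. Those inequalities start from the number of small eigenvalues. We start from one level set of the leverage scores, and we control $Lf_q$ in $\ell_1$. That control determines how much smoothness the test signals have.

\begin{lem}\label{lem:interp}
Let $\alpha p\le1$ and $f\in[0,1]^N$. If $\|f\|_1\le V$ and $\|Lf\|_1\le\lambda V$, then $\|L^\alpha f\|_p^p\lesssim D\lambda^{\alpha p}V$.
\end{lem}

This is the only place where $\alpha p\le1$ is used. All three statements are proved in Appendix~\ref{app:lower}.

%----------------------------------------
\section{Recovery Strategy}
\label{sec:upper}
%----------------------------------------

In this section $1\le p<2$ and $\alpha>0$ is arbitrary.

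\subsection{Algorithm}

Fix $\eps>0$ and set
\[
\lambda_j=2^{-j}\eps^{-1/\alpha},\qquad \eta_j=\eta(\lambda_j),\qquad \tau_j=\eps\sqrt{\eta_j},\qquad
\A_j=\{i:\ell_{\lambda_j}(i)\ge\eta_j\}.
\]
Then $\eta_0=1$ and the $\eta_j$ decrease geometrically. Let $J\lesssim D$ be the first index with $\eta_J\le1/N$, so that $\A_J$ contains every node. Let $I_j$ be the diagonal indicator matrix of $\A_j$.

Put $d=\lceil\alpha\rceil$, $Q_j=P_{D/\lambda_j}$ and $H_j=(I-Q_j)^d$, and define
\[
U_j=Q_j^{-1}(I-H_j),\qquad W_j=H_jQ_j^{-1}\big((I+Q_j)^d-I\big)\ \ (j<J),\qquad W_J=U_J .
\]
These are polynomials in $Q_j$ whose coefficients depend only on $d$. Since $Q_{j+1}=Q_j^2$, we have $H_{j+1}-H_j=W_jQ_j$ for $j<J$, and hence
\begin{equation}\label{eq:tele}
I=H_0+\sum_{j=0}^JW_jQ_j .
\end{equation}
Write $\soft_\tau(u)=\sgn(u)(|u|-\tau)_+$, applied to vectors coordinatewise.

\begin{alg}\label{alg}
Let $C_0$ be a large constant. Let $M=\Me(\eps)$ for designed sampling and $M=\Mun(\eps)$ for uniform sampling, and put $T=\lceil C_0D^2M\rceil$.

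\emph{Initialization.} Draw $T$ nodes independently with probabilities $\pi_i\propto\ell_{\lambda_J}(i)$ (designed) or $\pi_i=1/N$ (uniform). Minimize $\sum_t(y_t-v_{i_t})^2/\pi_{i_t}$ over $v$ in the range of $\Pi_{\lambda_J}$. Let $x^*$ be the Euclidean projection of a minimizer onto $\Sc_\eps$.

\emph{Refinement.} Repeat the following $D$ times. For $j=0,\dots,J$, compute $w_j$ from fresh samples.
\begin{itemize}
\item Designed: select each $i\in\A_j$ independently with probability $\pi_i=\min\{1,C_0D^2\ell_{\lambda_j}(i)\}$. Sample a selected node of rank $n$ exactly $\lceil C_0D(\sigma^2/\eps^2)\min\{n,1/\eta_j\}\rceil$ times, and let $\bar y_i$ be the average. Put
\[
w_j=\sum_{i\text{ selected}}\pi_i^{-1}\soft_{\tau_j}(\bar y_i-x_i^*)\,Q_je_i .
\]
\item Uniform: take $T$ samples and put
\[
w_j=\soft_{\tau_j}\Big(\frac NT\sum_{t=1}^T(y_t-x^*_{i_t})\,Q_jI_je_{i_t}\Big).
\]
\end{itemize}
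Then replace $x^*$ by the projection of $x^*+\sum_jW_jw_j$ onto $\Sc_\eps$.
\end{alg}

The reconstruction is iterative, but no sample location depends on an observed value.

\subsection{Statistical Analysis}

Each $w_j$ estimates a smoothed residual, with one error that is uniformly small and another that is small in mean square.

\begin{lem}\label{lem:scale}
Condition on the current estimate and let $z=x-x^*$. For large $C_0$ we have $w_j=Q_jI_jz+b_j+r_j$, where
\[
\|b_j\|_\infty\le2\tau_j,\qquad\|b_j\|\le\|z\|,\qquad \E\|r_j\|^2\lesssim\frac{\|z\|^2}{C_0D^2}+D\eps^2 .
\]
The implied constant does not depend on $C_0$.
\end{lem}

\begin{thm}\label{thm:upper}
Let $1\le p<2$ and $\alpha>0$. For every graph and all $\sigma,\eps>0$,
\[
\me(\Sc_\eps,CD^{\alpha+3/2}\eps)\lesssim D^6\Me(\eps),\qquad
\mun(\Sc_\eps,CD^{\alpha+3/2}\eps)\lesssim D^4\Mun(\eps).
\]
\end{thm}

The proofs are in Appendix~\ref{app:upper}.

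\subsection{Relation to Earlier Estimators}

Without the threshold, $w_j$ is the sampled projection estimator of~\cite{Chen} with a heat kernel in place of the projection. Applying such an estimator to successive residuals is a known device in Monte Carlo approximation~\cite{Krieg}. The initialization is weighted least squares~\cite{CM,Puy}, the filters in \eqref{eq:tele} are spectral graph wavelets~\cite{HVG}, and the thresholding argument follows~\cite{Donoho}. The additional point here is that, at scale $j$, all nodes outside $\A_j$ can be ignored, whatever the graph.

%----------------------------------------
\section{Optimal Sample Complexity}
\label{sec:optimal}
%----------------------------------------

We write $\Lambda$ for a factor of the form $CD^C$.

\subsection{The Range $p<2$, $\alpha p\le1$}

Theorems~\ref{thm:lower} and~\ref{thm:upper}, together with $\Sc\subset\Sc_\eps$, give the following.

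\begin{cor}\label{cor:rates}
Let $1\le p<2$ and $\alpha p\le1$. For every graph and all $\sigma,\eps>0$,
\begin{align*}
\Lambda^{-1}\Me(\Lambda\eps)&\le\ma(\Sc,\eps)\le\me(\Sc,\eps)\le\Lambda\Me(\eps/\Lambda),\\
\Lambda^{-1}\Mun(\Lambda\eps)&\le\mun(\Sc,\eps)\le\Lambda\Mun(\eps/\Lambda).
\end{align*}
Moreover, $\me(\Sc,CD^{5\alpha+5/2}\eps)\lesssim D^8\ma(\Sc,\eps)$.
\end{cor}

In this range, both conclusions of~\cite{Chen} thus have a quantitative form on every graph. In particular, the three strategies agree on the Type-1 graphs of that paper.

\begin{cor}
Let $1\le p<2$ and $\alpha p\le1$. Suppose that $L$ has an orthonormal eigenbasis with entries bounded in absolute value by $C_1/\sqrt N$. Then $\mun(\Sc,\Lambda\eps)\le\Lambda\ma(\Sc,\eps)$, where the constants may also depend on $C_1$.
\end{cor}

\begin{proof}
If $\Pi_\lambda$ has rank $K$, the scores sum to $K$ and are at most $C_1^2K/N$. So at least $n_1=\lceil N/(2C_1^2)\rceil$ of them are at least $K/(2N)\ge\ell_\lambda^{(1)}/(2C_1^2)$. Hence, for large $C$, the pair $(\lambda,n_1)$ is $\eps$-admissible whenever some $(\lambda,n)$ is $C\eps$-admissible. This gives $\Mun(C\eps)\lesssim\Me(\eps)$, and Corollary~\ref{cor:rates} applies.
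\end{proof}

\subsection{The Range $p<2$, $\alpha p>1$}

\begin{thm}\label{thm:gap}
Let $1\le p<2$ and $\alpha p>1$, and fix $\sigma>0$. For every sufficiently large power of two $b$, there are a connected unweighted graph with $b\le N\le b^C$ and an $\eps>0$ such that
\[
\ma(\Sc,\eps)\lesssim b\log^2b,\qquad
\me\big(\Sc,\,c(b/k)^{1/p-1/2}\eps\big)>kb/4\quad\text{for all integers }1\le k<b .
\]
In particular, $\me(\Sc,\eps)\gtrsim b^2$.
\end{thm}

The proof is in Appendix~\ref{app:gap}. The threshold arises as follows. On a weakly attached cluster of $R$ nodes, a signal in $\Sc$ can have amplitude about $R^{\alpha-1/p}$. A single node joined to several clusters follows their average, apart from a high-frequency term of size $O(1)$. When $\alpha p>1$ that term is negligible, so the node acts as a sensor for a linear combination of the clusters. An active strategy uses a few such readings to find where the energy lies, and spends the rest of its budget there. Estimating block norms before allocating samples is the mechanism of Heinrich's example~\cite{Heinrich}. Our construction realizes it inside a Sobolev class.

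This gain requires the model to hold much more accurately than the signal is to be recovered. Theorem~\ref{thm:lower}(2) and Theorem~\ref{thm:upper} give the following.

\begin{cor}
Let $1\le p<2$, $\alpha>0$ and $\kappa\ge1$. For every graph and all $\sigma,\eps>0$,
\[
\me\big(\Sc_\eps,C\kappa^{1+2\alpha}D^{5\alpha+3/2}\eps\big)\lesssim D^8\,\ma(\Sc_\eps,\kappa\eps).
\]
\end{cor}

\subsection{The Range $p\ge2$}

\begin{thm}\label{thm:two}
Let $2\le p<\infty$, let $B$ be any real matrix with $N$ columns, and let $\F=\{x:\|Bx\|_p\le1\}$. Then $\me(\F,C\sqrt p\,\eps)\le\ma(\F,\eps)$ for all $\sigma,\eps>0$, where $C$ is an absolute constant.
\end{thm}

The proof, in Appendix~\ref{app:two}, combines two classical ideas: adaptation does not help under a Gaussian prior~\cite{KWW}, and Gaussian priors are nearly least favorable on ellipsoids (see~\cite{PWX}). The theorem covers $\Sc$. It also covers the approximately bandlimited class of~\cite{Chen}, once the bound on its weighted spectral tail is a fixed number.

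\subsection{The Threshold}

\begin{thm}\label{thm:main}
Fix $\alpha>0$ and $1\le p<\infty$.

(1) If $p\ge2$ or $\alpha p\le1$, then $\me(\Sc,\Lambda\eps)\le\Lambda\,\ma(\Sc,\eps)$ for every graph and all $\sigma,\eps>0$.

(2) If $p<2$ and $\alpha p>1$, then for every $\sigma>0$ there are arbitrarily large connected unweighted graphs, each with an $\eps>0$, such that $\me(\Sc,N^c\eps)\ge N^c\,\ma(\Sc,\eps)$.
\end{thm}

\begin{proof}
Part (1) follows from Corollary~\ref{cor:rates} and Theorem~\ref{thm:two}. For part (2), take $k=\lceil\sqrt b\,\rceil$ in Theorem~\ref{thm:gap}.
\end{proof}

%----------------------------------------
\section{Conclusions}
\label{sec:concl}
%----------------------------------------

For Sobolev classes on undirected graphs, feedback can give a polynomial gain exactly when $p<2$ and $\alpha p>1$. When $p<2$ and $\alpha p\le1$, the sorted leverage scores determine the cost of all three strategies up to logarithmic factors. We have not optimized the powers of $\log N$. Above the threshold, $\Me$ gives only an upper bound for the exact class $\Sc$, and a formula for its sample complexity remains open. The graphs of Theorem~\ref{thm:gap} have unbounded degrees, and we do not treat directed graphs or shifts that are not stochastic.

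\appendices

%----------------------------------------
\section{Proof of Theorem~\ref{thm:lower}}
\label{app:lower}
%----------------------------------------

\subsection{Proof of Lemma~\ref{lem:bumps}}

\emph{Step 1: choosing a level.} Put $F_i=\Pi_\lambda e_i$, $r=\sqrt\ell$ and $h(u)=\#\{i:\|F_i\|\ge u\}$. Let $\rho$ maximize $u\min\{1,u/r\}^Dh(u)$ over $u>0$, and put $n'=h(\rho)$. Comparing with $u=r$ and using $2^D>N$ gives
\[
\rho n'\ge rn,\qquad\rho\ge r/2 .
\]
Let $\rho_-=(1-\frac1{2D})\rho$. Since $(1-\frac1{2D})^D\ge\frac12$, maximality gives $uh(u)\le2\rho n'$ for all $u\ge\rho_-$. So, among the norms $\|F_i\|\ge\rho_-$, the $j$th largest is at most $2\rho n'/j$. Therefore
\begin{equation}\label{eq:level}
h(\rho_-)\le4n',\qquad\sum_{i:\,\|F_i\|\ge\rho_-}\|F_i\|\le2D\rho n' .
\end{equation}

\emph{Step 2: the energy at this level.} Let $\varphi$ equal $0$ on $[0,\rho_-]$, equal $1$ on $[\rho,\infty)$, and be linear in between. Put $G_i=\varphi(\|F_i\|)F_i/\|F_i\|$. The map $F\mapsto\varphi(\|F\|)F/\|F\|$ is $(2D/\rho)$-Lipschitz and is the gradient of a convex function. Such a map is cocoercive, that is,
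\[
\|G_i-G_j\|^2\le(2D/\rho)\ip{G_i-G_j}{F_i-F_j}.
\]
Also $\sum_jw_{ij}(F_i-F_j)=LF_i$ and $\ip{F_i}{LF_i}\le\lambda\|F_i\|^2$. With \eqref{eq:level}, this gives
\begin{equation}\label{eq:energy}
\sum_{i<j}w_{ij}\|G_i-G_j\|^2\le\frac{2D}\rho\sum_i\ip{G_i}{LF_i}
\le\frac{2D\lambda}\rho\sum_i\varphi(\|F_i\|)\|F_i\|\le4D^2\lambda n' .
\end{equation}

Write $\dist(i,j)=\|G_i-G_j\|$ and $\mathcal H=\{i:\|F_i\|\ge\rho\}$. For $i\in\mathcal H$, the vector $G_i$ is a unit vector in the range of $\Pi_\lambda$, so $\sum_j\ip{F_j}{G_i}^2=1$. If $\dist(i,j)\le\frac12$, then $\ip{G_j}{G_i}\ge\frac12$, which forces $\|F_j\|>\rho_-$ and $\ip{F_j}{G_i}\ge\rho/4$. Thus at most $16/\rho^2$ nodes lie within distance $\frac12$ of $i$.

\emph{Step 3: separated cores.} We use the standard ball-growing procedure with $\delta=1/(4D)$. Pick a remaining node $i\in\mathcal H$, and let $\mathcal B_u$ be the set of remaining nodes of $\mathcal H$ within distance $u\delta$ of $i$. Since $2^D>N$, some $u\in\{0,\dots,D-1\}$ has $|\mathcal B_{u+1}|\le2|\mathcal B_u|$. Call $\mathcal B_u$ a \emph{core}, delete $\mathcal B_{u+1}$, and repeat until $\mathcal H$ is exhausted. The cores contain at least $n'/2$ nodes and are more than $\delta$ apart.

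For a core $\mathcal C$, let $g_{\mathcal C}(j)=(1-2\dist(j,\mathcal C)/\delta)_+$, with support $\Omega_{\mathcal C}$. These supports are disjoint, and each lies within distance $\frac12$ of a node of $\mathcal H$. Hence $|\Omega_{\mathcal C}|\le16/\rho^2$ and $\sum_{\mathcal C}|\Omega_{\mathcal C}|\le4n'$. Each edge meets at most two supports, so \eqref{eq:energy} gives
\[
\sum_{\mathcal C}\ip{g_{\mathcal C}}{Lg_{\mathcal C}}\le512D^4\lambda n'.
\]
Discard the cores with $|\Omega_{\mathcal C}|>32|\mathcal C|$ or $\ip{g_{\mathcal C}}{Lg_{\mathcal C}}>4096D^4\lambda|\mathcal C|$. Each rule removes at most $n'/8$ nodes. For some power of two $v$, the surviving cores with $v\le|\mathcal C|<2v$ contain at least $n'/(4D)$ nodes. Keep these $k$ cores and put $V=64v$. Then $|\Omega_{\mathcal C}|\le V\lesssim\rho^{-2}\lesssim1/\ell$ and $kV\gtrsim n'/D$. It follows that $k\sqrt V\gtrsim\rho n'/D\ge n\sqrt\ell/D$.

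\emph{Step 4: smoothing inside a support.} Let $t=1/(D^4\lambda)$. For each kept core, solve $f+tLf=1$ on $\Omega=\Omega_{\mathcal C}$ with $f=0$ elsewhere. The maximum principle gives $0\le f\le1$. Among signals $g$ supported in $\Omega$, this $f$ maximizes $2\sum_ig_i-\|g\|^2-t\ip g{Lg}$, and the maximum equals $\|f\|_1$. Testing with multiples of $g_{\mathcal C}$ gives
\[
\|f\|_1\ge\frac{\|g_{\mathcal C}\|_1^2}{\|g_{\mathcal C}\|^2+t\ip{g_{\mathcal C}}{Lg_{\mathcal C}}}\gtrsim V,
\]
and so $\|f\|^2\ge\|f\|_1^2/V\gtrsim V$. Finally, $Lf$ lies in $[0,1/t]$ on $\Omega$, is nonpositive elsewhere, and sums to zero. Hence $\|Lf\|_1\le2V/t$. \hfill$\blacksquare$

\subsection{Proof of Lemma~\ref{lem:interp}}

If $\alpha=1$, then $p=1$ and there is nothing to prove. For $\alpha<1$ we use Hedberg's splitting argument~\cite{Hedberg}. Define, node by node,
\[
g^\star=\sup_{s>0}\frac1s\int_0^sP_u|g|\,du .
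\]
The semigroup $P_u$ contracts $\ell_1$ and $\ell_\infty$. For such a semigroup, the Hopf--Dunford--Schwartz maximal inequality~\cite{DS} states that $\#\{i:g^\star_i>u\}\le2\|g\|_1/u$. Thus $\|g^\star\|_1\le2D\|g\|_1$.

We have $|f-P_sf|\le s(Lf)^\star$. Summing over dyadic intervals also gives $\int_u^\infty s^{-\alpha-1}(f+P_sf)\,ds\lesssim u^{-\alpha}f^\star$. Splitting \eqref{eq:frac} at $u$ and optimizing $u$ at each node, we obtain
\[
|L^\alpha f|\lesssim(f^\star)^{1-\alpha}\big((Lf)^\star\big)^\alpha .
\]
Now $f^\star\le1$ and $(1-\alpha)p\ge1-\alpha p\ge0$. By H\"older's inequality,
\[
\|L^\alpha f\|_p^p\lesssim\|f^\star\|_1^{1-\alpha p}\,\|(Lf)^\star\|_1^{\alpha p}\lesssim D\lambda^{\alpha p}V .
\]
\hfill$\blacksquare$

\subsection{Proof of the Theorem}

Fix an $\eps$-admissible pair $(\lambda,n)$. Write $\eta=\eta(\lambda)\le\ell=\ell_\lambda^{(n)}$, and take $k,V,f_q$ from Lemma~\ref{lem:bumps}. Set
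\[
a^2=\eps^2\max\Big\{\eta,\frac1{kV}\Big\},\qquad\mu=\frac12\min\Big\{k,\Big\lceil\frac1{\eta V}\Big\rceil\Big\}\in\Big[\frac12,\frac k2\Big].
\]
Since $\eta V\lesssim1$ and $p<2$,
\begin{equation}\label{eq:scal}
\mu a^2V\asymp\eps^2,\qquad\mu a^pV\lambda^{\alpha p}\lesssim\eps^2(\eps^2\eta)^{(p-2)/2}\lambda^{\alpha p}=1 .
\end{equation}
Let $\omega_1,\dots,\omega_k$ be independent, equal to $\pm1$ with probability $\mu/(2k)$ each and to $0$ otherwise. For $0<\gamma\le1$, consider the random signal $x=\gamma a\sum_q\omega_qf_q$.

\emph{The signal is hard to recover.} Consider a strategy with
\begin{equation}\label{eq:budget}
m\le\frac k{16}\Big(1+\frac{\sigma^2}{a^2}\Big)\ \text{(active)}\qquad\text{or}\qquad
m\le\frac N{8V}\Big(1+\frac{\sigma^2}{a^2}\Big)\ \text{(uniform)}.
\end{equation}
Let $n_q$ be the expected number of samples in the support of $f_q$, given $\omega_q=0$. That event has probability at least $\frac12$, so $\sum_qn_q\le2m$. Under uniform sampling, $n_q\le mV/N$. In both cases the average of the $n_q$ is at most $\frac14\max\{1,\sigma^2/a^2\}$.

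Compare the law of the transcript, including any internal randomness, given $\omega_q=0$ with its law given $\omega_q=1$ or $\omega_q=-1$. The two runs can be coupled to agree until the support of $f_q$ is first sampled. By the chain rule, their Kullback--Leibler divergence is at most $n_qa^2/(2\sigma^2)$. With Pinsker's inequality, their total variation distance is therefore at most
\[
\delta_q=\min\{n_q,\ a\sqrt{n_q}/(2\sigma)\}.
\]
By concavity, the average of the $\delta_q$ is at most $\frac14$.

Let $X$ count the indices $q$ with $\omega_q=-\sgn\ip{x^*}{f_q}$, where $\sgn0=1$. Then
\[
\E X\ge\sum_q\frac\mu{2k}(1-2\delta_q)\ge\frac\mu4,\qquad\E X^2\le\mu+\mu^2\le3\mu^2 .
\]
The Cauchy--Schwarz inequality gives $\Pp(X\ge\mu/8)\ge1/192$. Each counted index contributes at least $\gamma^2a^2\|f_q\|^2$ to the squared error. By \eqref{eq:scal}, there is a constant $c_1>0$ with
\begin{equation}\label{eq:fail}
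\Pp(\|x^*-x\|>c_1\gamma\eps)\ge1/192>3\cdot10^{-3}.
\end{equation}

\emph{The signal lies in the class.} For part (1), we use $\E\|\sum_q\omega_qv_q\|_p^p\le(\mu/k)\sum_q\|v_q\|_p^p$. This holds for $p\le2$, by applying Jensen's inequality to the signs in each coordinate. Lemma~\ref{lem:interp} and \eqref{eq:scal} then give $\E\|L^\alpha x\|_p^p\lesssim\gamma^pD^{1+4\alpha p}$. With $\gamma=c_2D^{-1-4\alpha}$ and $c_2$ small, $\Pp(x\notin\Sc)\le10^{-3}$. We take $\eps_0=c_1\gamma\eps$.

For part (2), put $\eps_0=c_1\gamma\eps/\kappa$, $d=\lceil\alpha\rceil$ and $x^\circ=(I+sL)^{-d}x$. We have $(1-(1+u)^{-d})^2\le du$ for $u\ge0$, and $\ip{f_q}{Lf_q}\le\|Lf_q\|_1$. Hence
\[
\E\|x-x^\circ\|^2\le ds\,\E\ip x{Lx}\lesssim s\gamma^2\eps^2D^4\lambda .
\]
Choosing $s=c_3/(\kappa^2D^4\lambda)$ with $c_3$ small gives $\Pp(\|x-x^\circ\|>\eps_0)\le10^{-3}$. Applying \eqref{eq:smooth} $d$ times with $\beta=\alpha/d$,
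\[
\E\|L^\alpha x^\circ\|_p^p\lesssim s^{-\alpha p}\gamma^p\mu a^pV\lesssim(\gamma\kappa^{2\alpha}D^{4\alpha})^p .
\]
With $\gamma=c_4\kappa^{-2\alpha}D^{-4\alpha}$ and $c_4$ small, we get $\Pp(x\notin\Sc_{\eps_0})\le2\cdot10^{-3}$.

\emph{Conclusion.} In either part, \eqref{eq:fail} shows that a successful strategy must violate \eqref{eq:budget}. Lemma~\ref{lem:bumps} gives $k\gtrsim n\ell/D$, $k^2V\gtrsim n^2\ell/D^2$ and $1/V\gtrsim\ell$. Also $\sigma^2/a^2=(\sigma^2/\eps^2)\min\{kV,1/\eta\}$. So the two bounds in \eqref{eq:budget} are at least $cD^{-2}$ and $cD^{-1}$ times the respective terms of Definition~\ref{def:M}. Taking the supremum over $(\lambda,n)$ finishes the proof. \hfill$\blacksquare$

%----------------------------------------
\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}
%----------------------------------------

Since $e^{-D}\le1/N\le\ell_{\lambda_j}(i)$, we have
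\begin{equation}\label{eq:rows}
\|Q_je_i\|^2\le\|Q_j^{1/2}e_i\|^2\le2\ell_{\lambda_j}(i),\qquad
(Q_j)_{ii'}^2\le4\ell_{\lambda_j}(i)\ell_{\lambda_j}(i').
\end{equation}

\subsection{Proof of Lemma~\ref{lem:scale}}

We drop the index $j$ except in $I_j$, and write $\ell=\ell_{\lambda_j}$. For real $u,\zeta$,
\begin{equation}\label{eq:soft}
\soft_\tau(u+\zeta)=u+b+o,\qquad|b|\le\min\{|u|,2\tau\},\qquad|o|\le(|\zeta|-\tau)_+ .
\end{equation}
This holds with $o=0$ when $|\zeta|\le\tau$, and in general because $\soft_\tau$ is $1$-Lipschitz. Call a random variable $\zeta$ \emph{small} if $(\E|\zeta|^{2D})^{1/(2D)}\le\tau/e$. For a small $\zeta$,
\[
\E(|\zeta|-\tau)_+^2\le\tau^2\,\E(|\zeta|/\tau)^{2D}\le\eps^2/N.
\]

\emph{Designed sampling.} Let $\zeta_i$ be the noise in $\bar y_i$, drawn for all $i\in\A$ independently of the selection. At rank $n\le1/\eta$ its variance is at most $\eps^2/n$. At larger ranks its variance is at most $\tau^2/(C_0D)$, so it is small. Let $v_i=\soft_\tau(z_i+\zeta_i)$ on $\A$ and $v_i=0$ elsewhere. By \eqref{eq:soft}, $v=I_jz+b'+o$, where $\|b'\|_\infty\le2\tau$, $\|b'\|\le\|z\|$ and $\E\|o\|^2\lesssim D\eps^2$. Given $v$, the estimate $w$ has mean $Qv$, and by \eqref{eq:rows},
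\[
\E\big[\|w-Qv\|^2\mid v\big]=\sum_{i\in\A}(\pi_i^{-1}-1)v_i^2\|Qe_i\|^2\le\frac{2\|v\|^2}{C_0D^2}.
\]
Take $b=Qb'$ and $r=Qo+(w-Qv)$.

\emph{Uniform sampling.} If $\A$ is empty, then $w=0$. Otherwise $N\ell^{(1)}\le\Mun$. The vector being thresholded equals $QI_jz+h+\zeta$, where $\zeta=(\sigma N/T)\sum_tg_tQI_je_{i_t}$ and $h$ is the sampling error. By \eqref{eq:rows},
\[
\E\|h\|^2\le\frac{2N}T\sum_{i\in\A}\ell(i)z_i^2\le\frac{2\|z\|^2}{C_0D^2}.
\]
By \eqref{eq:soft}, it now suffices to show that $\sum_i\E(|\zeta_i|-\tau)_+^2\lesssim D\eps^2$. Definition~\ref{def:M} gives
\begin{equation}\label{eq:var}
\frac{\sigma^2N}T\,\ell^{(n)}\le\frac{\max\{\eps^2/n,\ \tau^2\}}{C_0D^2}\qquad\text{for }n\le|\A| .
\end{equation}
If $|\A|\le1/\eta$, then $\E\|\zeta\|^2\le(2\sigma^2N/T)\sum_{i\in\A}\ell(i)\lesssim\eps^2$, and we are done.

Otherwise $n_0=\lceil1/\eta\rceil\le|\A|$. A node of rank $n<n_0$ has $\E\zeta_i^2\le2\sigma^2N\ell(i)/T\lesssim\eps^2/n$. Every other node has $\sigma^2N\ell(i)/T\le\upsilon:=\tau^2/(C_0D^2)$, by \eqref{eq:var} at $n_0$. Given the sampled nodes, its $\zeta_i$ is Gaussian, and the variance is a sum $Y$ of $T$ independent nonnegative terms. By \eqref{eq:rows}, $\E Y\le2\upsilon$, and each term is at most $4\upsilon N\ell^{(1)}/T\le4\upsilon/D$. Bernstein's inequality gives $(\E Y^D)^{1/D}\lesssim\upsilon$. Hence $(\E|\zeta_i|^{2D})^{1/D}\lesssim D\upsilon$, and $\zeta_i$ is small for large $C_0$. Summing over the nodes proves the bound. \hfill$\blacksquare$

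\subsection{Proof of the Theorem}

Let $x\in\Sc_\eps$ and put $\Delta=D^\alpha\eps$. The definition of $\eta$ gives
\begin{equation}\label{eq:balance}
\lambda_j^{-\alpha}\eta_j^{1/p-1/2}=\eps .
\end{equation}

\emph{Initialization.} Write $\Pi=\Pi_{\lambda_J}$ and $K=\Tr\Pi$. Every pair $(\lambda_J,n)$ is admissible, so $K\le D\Me$ and $N\ell_{\lambda_J}^{(1)}\le\Mun$. In both cases $\ell_{\lambda_J}(i)/\pi_i\le DM$.

We use the matrix Chernoff bound~\cite{Tropp}. It states that if independent positive semidefinite $K\times K$ matrices have norm at most $u$ and their sum has mean $I$, then the sum dominates $I/2$ with probability at least $1-Ke^{-1/(8u)}$. Thus $G=T^{-1}\sum_t\Pi e_{i_t}e_{i_t}^{\top}\Pi/\pi_{i_t}$ dominates $\Pi/2$, except with probability $10^{-4}$. On that event, the least squares solution differs from $\Pi x$ by
\[
G^\dagger\cdot\frac1T\sum_t\frac{((I-\Pi)x)_{i_t}+\sigma g_t}{\pi_{i_t}}\,\Pi e_{i_t}.
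\]
The average has mean zero and second moment at most $\|(I-\Pi)x\|^2+\sigma^2NK/T$. By \eqref{eq:balance} and $\eta_J\gtrsim1/N$, we have $\|(I-\Pi)x\|\le\lambda_J^{-\alpha}+\eps\lesssim\eps\sqrt N$. Also $T\ge N\sigma^2/\eps^2$. Projection onto the closed convex set $\Sc_\eps$ does not increase the error. So, conditionally on this event, the initial mean square error is $\lesssim N\eps^2$.

\emph{Flat vectors.} Fix $j$. Call $v$ \emph{$\rho$-flat} if $\|v\|\lesssim\rho$ and $\|v\|_\infty\lesssim\rho\sqrt{\eta_j}$. Flatness is preserved by $Q_j$ and by the fixed polynomials in $Q_j$ that we use. We need two facts.

(i) For any $v$, the vector $(I-I_j)Q_jv$ is $\|v\|$-flat. This follows from \eqref{eq:rows}, since $\ell_{\lambda_j}(i)<\eta_j$ outside $\A_j$.

(ii) If $z$ is a difference of two elements of $\Sc_\eps$ and $v$ is $\rho$-flat, then $|\ip{H_jz}v|\lesssim\Delta\rho$. Indeed, by \eqref{eq:smooth}, $H_jz$ is the sum of a vector with $\ell_p$ norm $\lesssim(D/\lambda_j)^\alpha$ and a vector with $\ell_2$ norm $\lesssim\eps$. For the conjugate exponent $p'>2$,
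\[
\|v\|_{p'}\le\|v\|_\infty^{1-2/p'}\|v\|^{2/p'}\lesssim\rho\,\eta_j^{1/p-1/2}.
\]
Now apply H\"older's inequality and \eqref{eq:balance}. For $j<J$ the same bound holds with $W_j$ in place of $H_j$, because $H_j$ is a factor of $W_j$.

\emph{One refinement step.} Let $z$ and $z'$ be the errors before and after the step. The variational inequality for the projection, together with \eqref{eq:tele} and Lemma~\ref{lem:scale}, gives
\[
\|z'\|^2\le\Big\langle z',\,z-\sum_jW_jw_j\Big\rangle
=\ip{z'}{H_0z}+\sum_j\ip{W_jz'}{\,Q_j(I-I_j)z-b_j-r_j}.
\]
We bound the terms in turn. The decomposition in (ii) gives $\|H_0z\|\lesssim\Delta$. For $j<J$, substitute $z=H_jz+Q_jU_jz$ and use (i) and (ii):
\[
\ip{W_jz'}{Q_j(I-I_j)z}=\ip{H_jz}{(I-I_j)Q_jW_jz'}+\ip{W_jz'}{Q_j(I-I_j)Q_jU_jz}\lesssim\Delta(\|z'\|+\|z\|).
\]
For $j=J$ this term vanishes. For $j<J$ the vector $b_j$ is $(\eps+\|z\|)$-flat, so (ii) applies to it, while $\|b_J\|\le2\tau_J\sqrt N\le2\eps$. Altogether,
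\[
\|z'\|^2\lesssim D\Delta(\eps+\|z\|+\|z'\|)+\|z'\|\sum_j\|r_j\| .
\]
By Young's inequality, $\|z'\|^2\le\frac14\|z\|^2+CD^2\Delta^2+CD\sum_j\|r_j\|^2$. For large $C_0$, Lemma~\ref{lem:scale} then gives
\[
\E\big[\|z'\|^2\mid z\big]\le\tfrac12\|z\|^2+CD^{2\alpha+3}\eps^2 .
\]
After $D$ steps the mean square error is $\lesssim D^{2\alpha+3}\eps^2$. By Markov's inequality, the stated accuracy fails with further probability at most $10^{-4}$.

\emph{Number of samples.} Uniform sampling takes $\lesssim D^2T\lesssim D^4\Mun$ samples. Under designed sampling, the node of rank $n$ in $\A_j$ costs $\lesssim D^3\Me/n$ samples in expectation at each step. The expected total is thus $\lesssim D^6\Me$. Aborting when the total exceeds $10^4$ times its mean adds at most $10^{-4}$ to the failure probability. \hfill$\blacksquare$

%----------------------------------------
\section{Proof of Theorem~\ref{thm:gap}}
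\label{app:gap}
%----------------------------------------

Here and in Appendix~\ref{app:two} we use the following fact. If $g$ is a Gaussian vector with covariance $\Sigma$ and $v$ is fixed, then
\begin{equation}\label{eq:PZ}
\Pp\big(\|g-v\|^2\ge\tfrac12\Tr\Sigma\big)\ge\tfrac1{12}.
\end{equation}
This is the Paley--Zygmund inequality, since $\E\|g-v\|^4\le3(\E\|g-v\|^2)^2$.

\subsection{The Graph}

Let $Z$ be the orthogonal projection of $\R^b$ onto the vectors with sum zero. We first find a list $\Xi$ of $K=2(b-1)b^5$ vectors in $\{\pm1\}^b$, each with sum zero. The list is closed under negation, and a uniformly chosen $\xi\in\Xi$ satisfies
\begin{equation}\label{eq:design}
\E\,\xi\xi^\top=\frac b{b-1}Z,\qquad\E\ip\xi u^4\le13\|u\|^4\quad\text{for all }u\in\R^b.
\end{equation}
Take the $b-1$ nonconstant rows of a Sylvester--Hadamard matrix and their negatives, and apply to them $b^5$ independent random permutations of the coordinates. The identity in \eqref{eq:design} holds for each permuted copy. A uniform sign vector with sum zero can be generated from a random perfect matching with one independent sign per pair, so it satisfies the fourth moment bound with constant $12$. For large $b$, Hoeffding's inequality shows that with positive probability all $b^4$ fourth moments of $\Xi$ are within $b^{-2}$ of those of this uniform vector. The resulting error is at most $b^{-2}\|u\|_1^4\le\|u\|^4$, which proves \eqref{eq:design}.

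Because $\alpha>1/p$, we can take $R$ to be a fixed power of $b$ such that
\[
R>2K,\qquad R^{\alpha-1/p}K^{-\alpha}\ge b^{10}.
\]
The graph has $b$ \emph{blocks}. Each block has $b$ \emph{ports}, and each port has $R$ pendant \emph{leaves}. Each block also has one \emph{sensor} for every $\xi\in\Xi$, joined to the ports $i$ of that block with $\xi_i=1$. One further node, the \emph{root}, is joined to all $b^2$ ports. The graph is connected and unweighted, and $N\asymp b^2R$.

\subsection{Its Low Frequencies}

Let $\theta=(\theta^1,\dots,\theta^b)$ be values on the ports, listed by block, with total sum zero. Let $0<\lambda<\frac12$. Extend $\theta$ to a graph signal as follows. A leaf takes the value of its port divided by $1-\lambda$. A sensor takes the average over its ports divided by $1-2\lambda/b$. The root takes the value $0$. Then $Lx=\lambda x$ holds at every node other than the ports.

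Let $\Theta_0$ be the space of those $\theta$ that sum to zero in each block. Let $\Theta_1$ be the space of those that are constant in each block and have total sum zero. For $\theta\in\Theta_0$, the average over the ports of sensor $\xi$ in block $\beta$ is $\ip\xi{\theta^\beta}/b$. By \eqref{eq:design}, the equation $Lx=\lambda x$ at the ports reduces to
\[
\frac K2+1-\lambda-\frac{R\lambda}{1-\lambda}-\frac{K\chi}{2(1-2\lambda/b)}=0,
\]
where $\chi=1/(b-1)$ on $\Theta_0$ and $\chi=1$ on $\Theta_1$. The left side is positive at $\lambda=0$ and negative at $\lambda=K/R$. So there are roots $\lambda_0,\lambda_1\in(0,K/R)$ for the two spaces. Together with the constant signal, this gives $b^2$ independent eigenvectors with eigenvalues below $\frac12$. Deleting the $b^2$ ports from $L$ leaves a diagonal matrix with entries at least $1$. By interlacing, all other eigenvalues are at least $1$.

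Let $\iota$ be the extension map on $\Theta_0$. Since $\|L^\alpha x\|\le\|L^\alpha x\|_p$, every $x\in\Sc$ has an orthogonal decomposition
\begin{equation}\label{eq:decomp}
x=\iota\theta+x'+x'',\qquad\theta\in\Theta_0,\qquad\|x''\|\le1,
\end{equation}
where $x'$ is a constant plus the extension of an element of $\Theta_1$. The signal $x'$ takes a single value $v_\beta$ on the sensors of block $\beta$. It is a linear function of $v\in\R^b$, with $\|x'\|_\infty\lesssim\|v\|_\infty$.

Because $K\le R$, we have $\|\iota\theta\|_q\asymp R^{1/q}\|\theta\|_q$ for $1\le q\le\infty$. By \eqref{eq:design}, $\ip{\iota\theta}{\iota\phi}=\omega\ip\theta\phi$ on $\Theta_0$, for a number $\omega\asymp R$. Put
\[
a=\lambda_0^{-\alpha}R^{-1/p}\ge b^{10}.
\]
Then $\iota\theta\in\Sc$ whenever $\|\theta\|_p\le ca$. Conversely, for $x\in\Sc$ and $\phi\in\Theta_0$,
\[
\lambda_0^\alpha\omega\ip\theta\phi=\ip{L^\alpha x}{\iota\phi}\lesssim R^{1/p'}\|\phi\|_{p'} .
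\]
Centering the blocks at most doubles an $\ell_{p'}$ norm. By duality, the $\theta$ in \eqref{eq:decomp} satisfies $\|\theta\|_p\le\delta_0:=C_2a$, for a constant $C_2\ge1$.

\subsection{An Active Strategy}

A \emph{probe} of block $\beta$ draws $\xi\in\Xi$ uniformly and samples the sensors $\xi$ and $-\xi$ of that block. The strategy aborts if it exceeds a budget of $Cb\log^2b$ samples. With probability tending to one, all noise terms are then at most $b-1$ in absolute value. On this event, \eqref{eq:decomp} shows that the mean of the two samples gives $v_\beta$ within $b$. Their difference, multiplied by $b/2-\lambda_0$, gives $\ip\xi{\theta^\beta}$ within $b^2$.

We maintain an estimate $\hat\theta$ and a number $\delta$ such that
\begin{equation}\label{eq:inv}
|\theta_i-\hat\theta_i|\le\min\{|\theta_i|,\delta\}\quad\text{at every port }i.
\end{equation}
This implies $\|\theta-\hat\theta\|^2\le\delta_0^p\delta^{2-p}$. Start from $\hat\theta=0$ and $\delta=\delta_0$. While $\delta>\delta_0b^{-1/p}$, and hence $\delta>b^9$, perform the following round. Put $u^\beta=Z(\theta^\beta-\hat\theta^\beta)=\theta^\beta-Z\hat\theta^\beta$. A probe gives $\ip\xi{u^\beta}$ within $b^2$.

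\emph{Estimating the block norms.} We follow~\cite{AMS}. By \eqref{eq:design} and Chebyshev's inequality, the root mean square of a large constant number of exact values $\ip\xi{u^\beta}$ lies in $[\frac12\|u^\beta\|,2\|u^\beta\|]$ with probability at least $\frac34$. The probe errors change it by at most $b^2$. Take the median of $C\log b$ such estimates, add $b^2$, and double the result. With probability at least $1-b^{-4}$, this gives a number $\nu_\beta$ with
\[
\|u^\beta\|\le\nu_\beta\le4\|u^\beta\|+4b^2 .
\]

\emph{Estimating the coordinates.} The variable $\frac{b-1}b\xi_i\ip\xi{u^\beta}$ has mean $u^\beta_i$ and variance at most $\|u^\beta\|^2$. Take $C\log b$ groups of $\lceil C\nu_\beta^2/\delta^2\rceil$ fresh probes, and form the median of the group means for each $i$. With probability at least $1-b^{-4}$, this estimates all $u_i^\beta$ within $\delta/8+b^2\le\delta/4$. Add $Z\hat\theta^\beta$ and apply $\soft_{\delta/4}$. By \eqref{eq:soft}, the result satisfies \eqref{eq:inv} with $\delta/2$ in place of $\delta$.

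The number of samples in a successful round is
\[
\lesssim\log b\,\big(b+\|\theta-\hat\theta\|^2/\delta^2\big)\le\log b\,\big(b+(\delta_0/\delta)^p\big)\lesssim b\log b .
\]
There are $\lesssim\log b$ rounds, and the total failure probability tends to zero. At the end, $\|\theta-\hat\theta\|\le\delta_0b^{1/2-1/p}$. Return the extension of $(Z\hat\theta^\beta)_\beta$ plus the estimate of $x'$ obtained from one probe per block. The error is
\[
\lesssim\sqrt R\,ab^{1/2-1/p}+b\sqrt N+1\lesssim\sqrt R\,ab^{1/2-1/p}.
\]
Thus $\ma(\Sc,\eps)\lesssim b\log^2b$ for $\eps=C\sqrt R\,ab^{1/2-1/p}$.

\subsection{Designed Strategies}

Choose a block $\beta$ uniformly. Let $g$ be standard Gaussian in the $k$-dimensional space of vectors with sum zero supported on its first $k+1$ ports. Put $\theta=c_5ak^{-1/p}g$ and $x=\iota\theta$. Since $\E\|g\|_p^p\le2k$, we have $\Pp(x\notin\Sc)\le0.01$ for small $c_5$. The signal $x$ vanishes outside block $\beta$.

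A design is independent of $\beta$ and $g$. If it has at most $kb/4$ samples, then with probability at least $\frac12$ it puts at most $k/2$ of them in block $\beta$. Condition on $\beta$, the design, the noise and the noiseless sampled values. Then $g$ still has a standard Gaussian component in a subspace of dimension at least $k/2$. By \eqref{eq:PZ}, the error exceeds $c\sqrt R\,ak^{1/2-1/p}$ with overall probability at least $\frac1{24}$. This is more than $0.01+10^{-3}$, so the strategy fails on $\Sc$ at that accuracy.

The last assertion of the theorem follows by taking $k$ to be a small constant multiple of $b$. \hfill$\blacksquare$

%----------------------------------------
\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}
%----------------------------------------

Let $m=\ma(\F,\eps)$ and let $P$ be the orthogonal projection onto $\ker B$. Write $\F=\F_0+\ker B$, where $\F_0=\F\cap(\ker B)^\perp$ is compact. A \emph{linear rule} is a fixed list of $m$ nodes, with sampling matrix $\Psi$, together with an estimator $y\mapsto Hy$ such that $H\Psi P=P$. Its mean square error is
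\[
r(x)=\|(I-H\Psi)x\|^2+\sigma^2\|H\|_F^2,
\]
which does not change when an element of $\ker B$ is added to $x$.

We claim that for every probability measure $\nu$ on $\F_0$, some linear rule has $\int r\,d\nu\le200p\eps^2$. Let $\Sigma=\int xx^\top d\nu$, and let $g$ be centered Gaussian with covariance $\Sigma_T=\Sigma/(100p)+TP$. A standard Gaussian variable has $p$th absolute moment at most $p^{p/2}$. With Jensen's inequality, this gives
\[
\E\|Bg\|_p^p\le100^{-p/2}\sum_i(B\Sigma B^\top)_{ii}^{p/2}\le\frac1{100}\int\|Bx\|_p^p\,d\nu\le\frac1{100}.
\]
So the active strategy recovers $g$ within $\eps$, except with probability at most $0.011<\frac1{12}$.

The sampling decisions depend on $g$ only through the observed values. Hence, given the transcript, $g$ is Gaussian with the covariance that it would have if the sampled nodes had been fixed in advance. By \eqref{eq:PZ}, this covariance has trace at most $2\eps^2$ for some list of $m$ nodes. For that list the posterior mean is a linear estimator $Hy$, and
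\[
\Tr\big((I-H\Psi)\Sigma_T(I-H\Psi)^\top\big)+\sigma^2\|H\|_F^2\le2\eps^2 .
\]
Let $T\to\infty$. There are finitely many lists and $H$ stays bounded, so a subsequence converges to a linear rule that proves the claim.

Now consider the convex hull of the functions $r$ in the space of continuous functions on $\F_0$. Suppose that it misses the open convex set of functions with maximum below $201p\eps^2$. Then the Hahn--Banach theorem gives a probability measure $\nu$ with $\int r\,d\nu\ge201p\eps^2$ for all linear rules, contrary to the claim. So some finite mixture of linear rules has mean square error below $201p\eps^2$ throughout $\F$. This mixture is a designed strategy with $m$ samples, and Markov's inequality completes the proof. \hfill$\blacksquare$

\end{document}
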